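# Normalization Squares the Sample Complexity of the Group Lasso Relaxation of ReLU Networks: Sample Conflicts and a Poisson Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for overparameterized two-layer ReLU networks can be obtained by dropping the cone constraints from their convex formulation, which leaves a group Lasso over arrangement patterns. For networks with a normalization layer, simulations have suggested that this relaxation recovers $k$ planted neurons in dimension $d$ after a sharp phase transition near $2kd$ samples. We determine its recovery probability for Gaussian data and any fixed $k\ge2$ linearly independent neurons. If the output weights share a sign, the probability is $\exp(-\kappa d^4/n^2)+o(1)$ uniformly in the sample size $n\ge d$, with an explicit constant $\kappa$. Thus order $d^2$ samples are needed, and there is no sharp transition. If the signs differ, no sample size suffices. For equal signs, a linear number of samples is enough once we remove the normalization, restore the cone constraints, or subsample the patterns. The obstruction is a single sample lying near the hyperplanes of two planted neurons.

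## I. Introduction

Training a two-layer ReLU network with weight decay is equivalent to a convex program with a block of variables and a cone constraint for each activation pattern [2]. Wang, Hua, Candès and Pilanci [1] used this equivalence to study the recovery of planted neurons. They drop the cone constraints and analyze the resulting group Lasso, since recovery by the relaxation implies recovery by the network.

With a normalization layer, they prove that one neuron is recovered when $n>2d$, and they argue that normalization improves the recovery conditions. For several neurons they give a sufficient condition, the Normalized Neural Isometry Condition (NNIC-$k$). Their simulations of the relaxation show thresholds near $4d$ for two neurons and $6d$ for three.

We ask a question that this approach raises:

> *How many samples does it cost to drop the cone constraints, and does a normalization layer change that cost?*

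For a fixed number of neurons with equal output signs, the cost without normalization is at most a constant factor. With normalization it is a factor of order $d$, as soon as there are two neurons. We find the limiting recovery probability exactly. Table I summarizes the results.

| Normalization | Cone constraints | Patterns | Output signs | Exact recovery | Result |
|---|---|---|---|---|---|
| yes | no | all | equal | probability $e^{-\kappa d^4/n^2}+o(1)$ | Thm. 1 |
| yes | no | all | mixed | fails for every $n\ge d$ | Thm. 1 |
| no | no | all | equal | succeeds if $n/d\to\infty$ | Thm. 4 |
| yes | yes | all | equal | succeeds if $n/d\to\infty$ | Thm. 4 |
| yes | no | planted and random | equal | succeeds if $n/d\to\infty$ | Thm. 4 |

*Table I. Recovery of $k\ge2$ planted neurons from Gaussian data as $d\to\infty$.*

### A. Related works

The closest work is [1], whose analysis of two normalized neurons takes $n\to\infty$ for one pattern at a time. Convex formulations with batch normalization were derived in [3]. Dropping the cone constraints gives the gated ReLU model of [4]. Mishkin, Sahiner and Pilanci [5] and Kim and Pilanci [6] compare the optimal values of such relaxations with that of the ReLU problem. Those bounds do not decide exact recovery.

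For unnormalized networks, Akiyama and Suzuki [7] recover positive orthogonal teachers from polynomially many samples. Zhou and Ge [8] construct population dual certificates from Hermite polynomials, as we also do. Del Grande, Brune and Carioni [9] use the piecewise linearity of certificates to prove sparsity and stability. To our knowledge, no earlier work gives a superlinear lower bound or a limit law for the normalized relaxation.

Our proof requires knowing which hyperplanes touch a given cell of a random arrangement. Kabluchko [10] showed that the Poisson zero cell has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation; see also [11]. We locate these facets using the kinematic formula [12]. To make approximate certificates exact, we use the duality behind Kashin representations [13].

### B. Notation

The rows $x_i$ of $X\in\mathbb R^{n\times d}$ are independent $N(0,I_d)$ vectors, and $X_S$ consists of the rows in $S$. We write $\|\cdot\|$ for Euclidean and operator norms.

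The planted directions $w_1,\dots,w_k$ are linearly independent unit vectors with pairwise angles $\theta_{jl}$. Their span is $V$, and $x=x^\parallel+x^\perp$ is the decomposition along $V\oplus V^\perp$. We put
$$z_j=Xw_j,\qquad z_{ij}=x_i^Tw_j,\qquad m_i=\min_j|z_{ij}|.$$

All limits are taken as $d\to\infty$ with $n=n(d)\ge d$, while $k\ge2$ and the angles stay fixed. Constants $c,C>0$ do not depend on $n$ or $d$. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(1)$ refers to convergence in probability.

### C. Organization

Section II previews the argument. Section III defines the convex programs, and Section IV describes the patterns near a planted one. Section V states the recovery results, and Section VI concludes. Proofs are in the appendices.

## II. A preview: two orthogonal neurons

**Theorem (informal).** *The normalized relaxation recovers two orthogonal neurons with positive output weights with probability close to $\exp(-\pi d^4/(6n^2))$.*

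Here is the mechanism. Recovery requires a dual vector $\lambda\in\mathbb R^n$ that satisfies one inequality for each pattern. Sample $i$ can be switched on or off alone in the pattern of $w_j$ essentially when $|z_{ij}|$ is less than
$$\rho=\frac{\pi}{\sqrt3}\,\frac{d^{3/2}}{n}.$$
To leading order, the inequality for the switched pattern reads
$$\frac{z_{ij}}2\le\lambda_i\le\frac nd\,|z_{ij}|.$$
The lower bound comes from normalization. Without normalization it would be zero.

Suppose that a sample has $0<z_{i2}<\rho$ and $|z_{i1}|<z_{i2}d/(2n)$. Then the intervals imposed by the two neurons are disjoint, and no dual vector exists. We call such a sample a *conflict*. Counting both orders of the neurons, the number of conflicts is nearly Poisson with mean $\pi d^4/(6n^2)$. The main work is to show that, asymptotically, nothing else prevents recovery.

## III. Convex formulations and dual certificates

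Let $\mathcal H=\{\operatorname{diag}(\mathbb I(Xh\ge0)):h\ne0\}$ be the set of arrangement patterns, and let $D_j$ be the pattern of $w_j$. For $D\in\mathcal H$, put $A_D=X^TDX$, and let $P_D$ be the orthogonal projection onto the range of $DX$. The labels are
$$y=\sum_{j=1}^k r_j\frac{(z_j)_+}{\|(z_j)_+\|},\qquad r_j\ne0,\quad s_j=\operatorname{sign}(r_j).$$

The normalized group Lasso of [1] is
$$\min\sum_{D\in\mathcal H}\|a_D\|\quad\text{s.t.}\quad\sum_Da_D=y,\quad a_D\in\operatorname{range}(DX).\tag{1}$$
In [1], each $a_D$ is written in an orthonormal basis of its subspace. Program (1) relaxes the convex formulation of the normalized ReLU network,
$$\min\sum_D\big(\|DXv_D\|+\|DXv_D'\|\big)\quad\text{s.t.}\quad\sum_DDX(v_D-v'_D)=y,\quad v_D,v'_D\in K_D,\tag{2}$$
where $K_D=\{v:(2D-I)Xv\ge0\}$. The relaxation without normalization is
$$\min\sum_D\|v_D\|\quad\text{s.t.}\quad\sum_DDXv_D=y.\tag{3}$$

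A program *recovers* the planted model if its unique solution places the $j$-th planted neuron in block $D_j$ and is zero elsewhere.

Rescale $w_j$ to $\tilde w_j$ so that $t_j=X\tilde w_j$ satisfies $\|(t_j)_+\|^2=n/2$. The scaling factor is $1+o(1)$. By convex duality, the value of (1) is
$$\max\Big\{\frac2n\sum_jr_j\lambda^T(t_j)_+\ :\ \|P_D\lambda\|^2\le\frac n2\ \text{ for all }D\in\mathcal H\Big\}.\tag{4}$$

**Definition 1.** A *certificate* is a vector $\lambda$ that is feasible for (4) and satisfies
$$P_{D_j}\lambda=s_j(t_j)_+\qquad(j=1,\dots,k).\tag{5}$$
It is *strict* if $\|P_D\lambda\|^2<n/2$ for every unplanted pattern $D$.

W.h.p., for each $j$ some sample activates only neuron $j$. The $D_j$ are then distinct and the $(t_j)_+$ are linearly independent. By complementary slackness, the planted model is optimal for (1) exactly when a certificate exists, and a strict certificate implies recovery.

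In this language, NNIC-$k$ asks that (5) be solvable and that its least-norm solution be a strict certificate.

## IV. Patterns near a planted neuron

Let $S_j(D)$ be the set of samples on which $D$ and $D_j$ differ. We call it the *flip set* of $D$.

**Lemma 1.** *Fix $j$, $D\in\mathcal H$ and $\lambda\in\mathbb R^n$. Write $t=t_j$, $S=S_j(D)$, $\sigma_i=-\operatorname{sign}(t_i)$, and*
$$\Gamma=\sum_{i\in S}|t_i|(2\lambda_i-t_i),\qquad q=\sum_{i\in S}\sigma_i(\lambda_i-t_i)x_i,\qquad\varepsilon=1-\frac2n\lambda^Tt_+.$$
*Let $L\ge\max_{D'\in\mathcal H}\|A_{D'}\|$.*

*(a) If $P_{D_j}\lambda=t_+$, then*
$$\|P_D\lambda\|^2-\frac n2=-\Gamma+\max_u\{2u^Tq-u^TA_Du\}\ \ge\ -\Gamma+\frac{\|q\|^2}L.\tag{6}$$

*(b) If $\lambda$ is feasible for (4), then $\varepsilon\ge0$ and*
$$\frac{\|q\|^2}{2L}\le\Gamma+2n\varepsilon.\tag{7}$$

The next result says which flip sets occur.

**Proposition 1.** *Fix $j$ and $\eta\in(0,1)$.*

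*(a) Let $S$ be a set determined by $x_1^\parallel,\dots,x_n^\parallel$. W.h.p. the following implication holds. If*
$$1\le|S|\le\eta^2d/64\qquad\text{and}\qquad\sum_{i\in S}z_{ij}^2\le(1-\eta)^2\rho^2,$$
*then $S=S_j(D)$ for some $D\in\mathcal H$, and $X_SX_S^T\succeq(d/4)I$.*

*(b) Suppose that $n/d\to\infty$ and $n\le d^{20}$. W.h.p., every $D\in\mathcal H$ with $|S_j(D)|\le d^{0.9}$ satisfies $|z_{ij}|\le(1+\eta)\rho$ for all $i\in S_j(D)$.*

**Remark 1.** When $\rho\to0$, the expected number of samples with $|z_{ij}|\le\rho$ is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. This agrees with the facet count obtained by a different method in [10].

## V. Recovery of multiple neurons

### A. A Poisson law

**Theorem 1.** *Define*
$$\kappa=\frac\pi6\sum_{j<l}\frac1{\sin\theta_{jl}}.$$
*If all $r_j$ have the same sign, then*
$$\lim_{d\to\infty}\ \sup_{n\ge d}\ \Big|\,\mathbb P\big(\text{(1) recovers the planted model}\big)-e^{-\kappa d^4/n^2}\Big|=0.$$
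*If both signs occur, the recovery probability tends to zero uniformly in $n\ge d$.*

For orthonormal neurons, $\kappa=\pi k(k-1)/12$. Two such neurons are recovered with probability one half at $n\approx0.87d^2$.

**Remark 2.** Program (1) is unchanged when $X$ is multiplied on the right by an invertible matrix. Theorem 1 therefore holds for any positive definite covariance, with the angles measured in the corresponding inner product.

### B. The optimality gap

Below the quadratic scale, the failure is quantitative.

**Theorem 2.** *Suppose that $d\le n=o(d^2)$. For any signs, w.h.p. the value of (1) is at most*
$$\sum_j|r_j|-c\,(d/n)^4\min_j|r_j|.$$

The planted model has objective value $\sum_j|r_j|$. So at any fixed ratio $n/d$, however large, it is suboptimal by a constant.

### C. The isometry condition

Even when recovery holds, the least-norm dual vector does not certify it.

**Theorem 3.** *For any signs, the probability that NNIC-$k$ holds tends to zero uniformly in $n\ge d$.*

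In particular, the limits computed in [1] for each fixed gate direction do not give NNIC-2 simultaneously over all patterns.

### D. Three ways to restore a linear sample size

**Theorem 4.** *Suppose that all $r_j$ have the same sign and that $n/d\to\infty$, arbitrarily slowly. Each of the following recovers the planted model w.h.p.:*

1. *the unnormalized relaxation (3);*
2. *the normalized ReLU program (2);*
3. *program (1) restricted to the planted patterns and the patterns of $e^{o(d)}$ standard Gaussian vectors drawn independently of $X$.*

The experiments in [1] use randomly sampled patterns. Part 3 explains why such experiments show linear thresholds: sampling misses the patterns adjacent to the planted ones.

## VI. Conclusion

We determined the limiting recovery probability of the normalized group Lasso at every sample size $n\ge d$. For neurons of equal sign, normalizing and dropping the cone constraints each preserve a linear sample complexity. Doing both makes it quadratic. Linear guarantees for several normalized neurons must therefore use the cone constraints or a restricted set of patterns.

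Our results concern exact recovery with $k$ fixed. We do not determine the true order of the gap in Theorem 2, the constants in Theorem 4, or the behavior when $k$ grows with $d$.

## Appendix A. Standard estimates

Suppose that $n/d\to\infty$. For a nonempty set $S$, write $p=|S|/n$. The first three estimates hold w.h.p.

**(E1)** For all $S$, $\|X_S\|^2\le C\big(d+np\log(e/p)\big)$.

This follows from $\mathbb P(\|X_S\|>\sqrt d+\sqrt{|S|}+u)\le e^{-u^2/2}$ [14] and a union bound.

**(E2)** For all unit vectors $h,h'$ at angle $\theta$, the fraction $p$ of samples on which their patterns differ satisfies, uniformly,
$$|p-\theta/\pi|=o(1),\qquad\theta/\pi\le2p+Cd\log n/n.$$

These are the additive and relative Vapnik–Chervonenkis inequalities [15]. The double wedges have VC dimension $O(d)$ and Gaussian measure $\theta/\pi$.

**(E3)** $\max_{D\in\mathcal H}\|(2/n)A_D-I\|=o(1)$.

For fixed $h$ we have $\mathbb E[xx^T\mathbb I(x^Th\ge0)]=I/2$. A deviation above a fixed $\delta\in(0,1)$ has probability at most $2\cdot9^de^{-c\delta^2n}$. Take a union bound over a $\delta$-net of directions. By (E1) and (E2), moving to the nearest net point changes $A_D/n$ by at most $C\delta\log(e/\delta)+o(1)$. Now let $\delta\to0$.

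**(E4)** Fix $K\ge1$. With probability at least $1-k/K$, the $l$-th smallest $m_i$ is at least $l/(Kn)$ for every $l$. Consequently, for all $S$ and $a\in[1,2]$,
$$\sum_{i\in S}\min(m_i,1)^a\ge\frac{np^{1+a}}{3K^2}.$$

The distribution function $F$ of $m_i$ satisfies $F(u)\le ku$. Daniels' theorem [16] states that its empirical version obeys $\mathbb P(\sup_uF_n(u)/F(u)\ge A)=1/A$ for $A\ge1$. This gives the first claim, and summing over $l\le|S|$ gives the second.

## Appendix B. Proofs in Section IV

### A. Proof of Lemma 1

We have $\|P_D\lambda\|^2=\max_v\{2\lambda^TDXv-\|DXv\|^2\}$. Substitute $v=\tilde w_j+u$ and use $\sigma_it_i=-|t_i|$. With $q_0=X^TD_j(\lambda-t)$, we obtain
$$\|P_D\lambda\|^2-\frac n2=-n\varepsilon-\Gamma+\max_u\{2u^T(q_0+q)-u^TA_Du\}.$$
The maximum is at least $\|q_0+q\|^2/L$. In case (a), $\varepsilon=0$ and $q_0=0$, which gives (6).

In case (b), expanding the square gives $\|P_{D_j}\lambda-t_+\|^2\le n\varepsilon$. Hence $\varepsilon\ge0$ and $\|q_0\|^2\le Ln\varepsilon$. Feasibility also gives $\|q_0+q\|^2\le L(\Gamma+n\varepsilon)$. Now (7) follows from $\|q\|^2\le2\|q_0+q\|^2+2\|q_0\|^2$. ∎

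### B. A feasibility threshold

**Lemma 2.** *Let $n'\ge d'\to\infty$, and fix $\mu>0$. Let $z,s\in\mathbb R^{n'}$ and $G\in\mathbb R^{n'\times d'}$ have independent standard Gaussian entries. Consider the entrywise system in $u\in\mathbb R^{d'}$,*
$$\mu\frac{d'}{n'}s+Gu\le|z|.\tag{8}$$
*If $\mu<\pi/\sqrt3$, it is feasible w.h.p. If $\mu>\pi/\sqrt3$ and $n'/d'\to\infty$, it is feasible with probability at most $Ce^{-cd'}$ for large $d'$.*

*Proof.* Put $b=|z|-\mu(d'/n')s$ and $\mathcal K=\{ab-v:a\ge0,\ v\in\mathbb R_+^{n'}\}$. For an independent standard Gaussian vector $\gamma$, the statistical dimension of the polar cone is
$$\delta^\circ=\mathbb E_\gamma\operatorname{dist}^2(\gamma,\mathcal K)=d'\,\mathbb E_\gamma\inf_{\beta\ge0}f(\beta),\qquad f(\beta)=\frac1{d'}\Big\|\Big(\gamma-\beta\frac{n'}{d'}b\Big)_+\Big\|^2.$$

We use the kinematic formula [12, Thm. 7.1] in the following form. Let $\nu=|d'-\delta^\circ|$. Outside an event of probability $4\exp(-c\nu^2/(\delta^\circ+\nu))$, a uniformly random $d'$-dimensional subspace meets $\mathcal K\setminus\{0\}$ if $d'>\delta^\circ$, and misses it if $d'<\delta^\circ$.

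Fix $\beta>0$. Each entry of $\gamma-\beta(n'/d')b$ is distributed as $\sqrt{1+\beta^2\mu^2}\,\gamma_1-\beta(n'/d')|z_1|$. The density of $|z_1|$ is at most its value $\sqrt{2/\pi}$ at zero, and $\mathbb E(\gamma_1)_+^3=\sqrt{2/\pi}$. Integrating over $|z_1|$ gives
$$\mathbb Ef(\beta)\le\varphi(\beta):=\frac{2(1+\beta^2\mu^2)^{3/2}}{3\pi\beta},$$
and $\mathbb Ef(\beta)\to\varphi(\beta)$ if $n'/d'\to\infty$.

The same integration bounds the sum of the $r$-th moments of the summands of $d'f(\beta)$ by $d'C^rr!$. By Bernstein's inequality, any fixed deviation of $f(\beta)$ from its mean has probability at most $2e^{-cd'}$. Also $\operatorname{Var}f(\beta)=O(1/d')$. The minimum of $\varphi$ is $\sqrt3\mu/\pi$, attained at $\beta_*=1/(\sqrt2\mu)$.

Suppose that $\mu<\pi/\sqrt3$. Then $\delta^\circ\le d'\,\mathbb E_\gamma f(\beta_*)\le(1-c)d'$ w.h.p. Hence w.h.p. $Gu\le ab$ for some $u\ne0$ and $a\ge0$. If $a>0$, then $u/a$ solves (8). If $a=0$, general position lets us perturb $u$ so that $Gu<0$, and a large multiple of $u$ solves (8).

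Suppose that $\mu>\pi/\sqrt3$ and $n'/d'\to\infty$. The function $f$ is convex, and $\varphi$ tends to infinity at both ends of $(0,\infty)$. So if $f$ is close enough to $\varphi$ on a suitable fixed finite grid, then $\inf f\ge1+2\epsilon$ for a fixed $\epsilon>0$. This fails with probability at most $Ce^{-cd'}$.

By Markov's inequality, $\delta^\circ\ge(1+\epsilon)d'$ outside a set of vectors $b$ of probability $Ce^{-cd'}$. Such a $b$ almost surely has a negative entry, since $b>0$ would give $\delta^\circ=0$. A solution of (8) would then give a nonzero point of $\mathcal K\cap\operatorname{range}(G)$. The kinematic formula finishes the proof. ∎

### C. Proof of Proposition 1

**(a)** Put $\xi_i=-\operatorname{sign}(z_{ij})x_i^\perp$. For $v\in V^\perp$, the direction $w_j+v$ flips sample $i$ if $\xi_i^Tv>|z_{ij}|$, and does not flip it if $\xi_i^Tv<|z_{ij}|$.

Condition on the parallel components, and assume that $S$ satisfies the two bounds. W.h.p. the matrix with rows $(\xi_i)_{i\in S}$ has least singular value at least $(1-\eta/4)\sqrt d$. This proves the claim about $X_SX_S^T$.

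Let $v_0$ be the least-norm solution of $\xi_i^Tv_0=(1+\eta/4)|z_{ij}|$ for $i\in S$. Put $d'=\lfloor(1-\eta/4)d\rfloor$. Since $(1+\eta/4)(1-\eta)<(1-\eta/4)^2$, we have $\|v_0\|<\mu d'/n$ for a fixed $\mu<\pi/\sqrt3$.

Choose a $d'$-dimensional subspace $U\subset V^\perp$ orthogonal to all $\xi_i$ with $i\in S$. For $i\notin S$, the coordinates of $\xi_i$ along $v_0/\|v_0\|$ and $U$ are conditionally independent standard Gaussians. Add independent dummy rows for $i\in S$ and apply Lemma 2. W.h.p. there is
$$v_1\in\frac{\mu d'}n\frac{v_0}{\|v_0\|}+U\qquad\text{with}\qquad\xi_i^Tv_1\le|z_{ij}|\quad(i\notin S).$$
Multiply $v_1$ by $\|v_0\|n/(\mu d')<1$. The result lies in $v_0+U$ and flips exactly $S$.

**(b)** Now let $\xi_i$ be the projection of $-\operatorname{sign}(z_{ij})x_i$ onto $w_j^\perp$. W.h.p. $\max_i\|\xi_i\|\le(1+\eta/4)\sqrt d$.

By (E2), a pattern whose flip set $S$ has size at most $d^{0.9}$ is generated by some $w_j+v$ with $v\perp w_j$. Suppose that $i\in S$ and $|z_{ij}|>(1+\eta)\rho$. Then
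$$\frac{\xi_i^Tv}{\|\xi_i\|}\ge\Big(1+\frac\eta2\Big)\frac{\pi d}{\sqrt3\,n},\qquad\xi_l^Tv\le|z_{lj}|\quad(l\notin S).$$
Shrinking $v$ gives a solution of (8) with $n'=n-\lfloor d^{0.9}\rfloor$, $d'=d-2$ and $\mu=(1+\eta/4)\pi/\sqrt3$.

For fixed $(S,i)$, condition on $x_i$. Lemma 2 bounds the probability of such a solution by $Ce^{-cd}$. There are only $e^{o(d)}$ pairs $(S,i)$. ∎

## Appendix C. Construction of dual vectors

### A. A positive population certificate

For a function $\psi$ on $V$ of polynomial growth, define
$$T\psi(u)=2\mathbb E[\psi(x^\parallel)(u^Tx)_+],\qquad M_j\psi=2\mathbb E[\psi(x^\parallel)\,x\,\mathbb I(w_j^Tx>0)]\in V.$$
Let $W_j(u)$ be the set on which $u^Tx$ and $w_j^Tx$ have opposite signs. We will use the identity
$$(u^Tx)_+=u^Tx\,\mathbb I(w_j^Tx>0)+|u^Tx|\,\mathbb I(x\in W_j(u)),\tag{9}$$
valid when $w_j^Tx\ne0$. For unit $u$, put $\Delta(u)=1-\max_jw_j^Tu$.

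**Lemma 3.** *There are $g:V\to[1,2]$ and $c_0\in(0,1/2)$, independent of $d$, such that $M_jg=w_j$ for every $j$, and $Tg(u)\le1-2c_0\Delta(u)$ for every unit $u$.*

*Proof.* Choose $w_0\in V$ with $w_0^Tw_j=1$ for all $j$, and set
$$\Psi(u)=\prod_j\big(1-(w_j^Tu)^2\big)+(1-w_0^Tu)^2.$$
As a function of $u^\parallel$ in the unit ball of $V$, this vanishes only at the $w_j$. Near $w_j$ it is at least $c(1-w_j^Tu)$. By compactness, $\Psi\ge c_1\Delta$ for some $c_1>0$.

For unit $a\in V$ and unit $u$, the operator $T$ sends the Hermite polynomial $\mathrm{He}_r(a^Tx)$ to a multiple of $(a^Tu)^r$. The multiple is nonzero when $r=1$ or $r$ is even. Since $\Psi$ is an even polynomial plus a linear one, there is a polynomial $\psi$ on $V$ with $T\psi=\Psi$ on the sphere. The homogeneous function $T\psi$ attains its minimum, zero, at $w_j$. Hence $M_j\psi=\nabla T\psi(w_j)=0$.

We next make $\psi$ bounded. The map $M=(M_1,\dots,M_k)$ sends the bounded functions onto a subspace of $V^k$. Let $J$ be a linear right inverse on that subspace. With $\chi_R$ the indicator of the ball of radius $R$, set
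$$\psi_R=\psi\chi_R-JM(\psi\chi_R).$$
Then $\psi_R$ is bounded and $M\psi_R=0$. Moreover $|\psi_R-\psi|\le\epsilon_R(1+\|x^\parallel\|)^{1+\deg\psi}$, where $\epsilon_R\to0$.

Let $w_j$ be nearest to $u$, at angle $\theta$. Use polar coordinates in the plane of $u$ and $w_j$. The event $W_j(u)$ has probability $\theta/\pi$ and depends only on the polar angle. On this event, $|u^Tx|$ is at most $\theta$ times the polar radius. Thus (9) gives
$$|T\psi_R(u)-T\psi(u)|\le C\epsilon_R\theta^2\le C'\epsilon_R\Delta(u).$$
For large $R$ we get $T\psi_R\ge c_1\Delta/2$.

The constant function $\sqrt{\pi/2}$ is sent to $w_j$ by $M_j$, and to $1$ on the sphere by $T$. So $g=\sqrt{\pi/2}-\epsilon\psi_R$ works for small $\epsilon>0$. ∎

### B. Exact correction

Put $\Phi(x)=\big(\mathbb I(w_j^Tx>0)\,x\big)_{j\le k}\in\mathbb R^{kd}$.

**Lemma 4.** *There is $\tau_0>0$ such that $\mathbb E[|\Phi(x_i)^T\beta|\,\mathbb I(m_i\ge\tau_0)]\ge c\|\beta\|$ for all $\beta\in\mathbb R^{kd}$. If $n/d\to\infty$, then w.h.p. every $v\in\mathbb R^{kd}$ can be written as*
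$$v=\frac2n\sum_{m_i\ge\tau_0}\delta_i\Phi(x_i)\qquad\text{with}\qquad\max_i|\delta_i|\le C\|v\|.$$

*Proof.* For each $j$, choose a closed ball $O_j\subset V$ inside the open cone where only neuron $j$ is active. Let $\tau_0$ be the minimum of $\min_l|w_l^Tx|$ over these disjoint balls.

When $x^\parallel\in O_j$, we have $\Phi(x)^T\beta=x^T\beta_j$. The conditional mean of $|x^T\beta_j|$ given $x^\parallel$ is at least the larger of $|\beta_j^Tx^\parallel|$ and $\sqrt{2/\pi}\,\|\beta_j^\perp\|$. Integrating over $O_j$ and summing over $j$ gives the first claim.

By symmetrization and contraction [14], the empirical mean differs from the expectation by $o(1)$, uniformly over unit $\beta$. So the convex set of the displayed sums with $|\delta_i|\le1$ has support function at least $c\|\beta\|$. It therefore contains the ball of radius $c$. ∎

### C. Completion of a dual vector

We can now prescribe $\lambda$ freely near the planted hyperplanes and still control all distant patterns. Write $\zeta(D)=(2/n)X^TD\lambda$.

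**Lemma 5.** *Let $n/d\to\infty$, and fix a sufficiently small $\tau>0$. Prescribe targets $\zeta_j=w_j+o(1)$, and values $\lambda_i\in[0,1]$ for the samples with $m_i<\tau$. Both may depend on $X$. W.h.p. the remaining $\lambda_i$ can be chosen in $[1/2,3]$ so that $\zeta(D_j)=\zeta_j$ for all $j$ and, uniformly over $D\in\mathcal H$,*
$$\|\zeta(D)\|\le1-\frac{c_0}n\min_j\sum_{i\in S_j(D)}\lambda_i|z_{ij}|+o(1).\tag{10}$$

*Proof.* Put $g_i=g(x_i^\parallel)$. A variance bound and the contraction inequality give
$$\frac2n\sum_ig_i\Phi(x_i)=(w_j)_j+o(1),\qquad\sup_{\|u\|=1}\Big|\frac2n\sum_ig_i(x_i^Tu)_+-Tg(u)\Big|=o(1).\tag{11}$$

W.h.p. at most $C\tau n$ samples have $m_i<\tau$, and $\|X\|\le C\sqrt n$. Replacing their $g_i$ by the prescribed values changes the first sum in (11) by at most $C\sqrt\tau$. For $\tau\le\tau_0$, Lemma 4 then attains the targets exactly with corrections $|\delta_i|\le C\sqrt\tau+o(1)$. These are at most $c_0$ when $\tau$ is small. The resulting $\lambda$ has the required range, and $0\le\lambda_i\le(1+c_0)g_i$ for all $i$.

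Fix $D$, and write $\zeta=\zeta(D)=\|\zeta\|u$ with $\|u\|=1$. Let $w_j$ be nearest to $u$, and put $\Delta=\Delta(u)$. Using $\lambda\ge0$, then (9), (11) and Lemma 3, we get
$$\begin{aligned}\|\zeta\|\le\frac2n\lambda^T(Xu)_+&\le u^T\zeta_j+(1+c_0)\frac2n\sum_{x_i\in W_j(u)}g_i|x_i^Tu|\\&=u^Tw_j+(1+c_0)\big(Tg(u)-u^Tw_j\big)+o(1)\\&\le1-c_0\Delta+o(1).\end{aligned}$$

Let $H=(2/n)\sum_{i\in S_j(D)}\lambda_i|z_{ij}|$. Then
$$\|\zeta\|(1-\Delta)=w_j^T\zeta=w_j^T\zeta_j-H,$$
so $\|\zeta\|\le1-H+\Delta+o(1)$. Adding $c_0$ times this inequality to the previous one eliminates $\Delta$ and gives (10). ∎

Suppose in addition that $\lambda_i\ge\min(m_i,1)/2$ for all $i$, and fix $p_0>0$. Call $D$ *distant* if $|S_j(D)|>p_0n$ for every $j$. On the event (E4), inequality (10) gives $\|\zeta(D)\|\le1-c$ for all distant $D$, with $c$ depending on $p_0$ and $K$. By (E3), it follows that
$$\|\zeta(D)\|<1\quad\text{and}\quad\|P_D\lambda\|^2<\frac n2\qquad\text{for all distant }D.\tag{12}$$

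## Appendix D. Proofs in Section V

### A. Proof of Theorem 2

Let $\lambda$ maximize (4), and put $\varepsilon_j=1-(2/n)s_j\lambda^T(t_j)_+\ge0$. The value of (1) is $\sum_j|r_j|(1-\varepsilon_j)$.

Let $a=\sqrt{d/n}\le1$, fix a small $\delta>0$, and set
$$S=\{i:\ a\le z_{i2}\le2a,\ \ |z_{i1}|\le\delta a^3\}.$$
Since $na^4=d^2/n\to\infty$, w.h.p. $c\delta na^4\le|S|\le C\delta na^4$, with $c,C$ independent of $\delta$. Also $\rho^2=(\pi^2/3)na^6$. For small $\delta$, Proposition 1(a) with $\eta=1/2$ shows that $S$ is a flip set for both neurons 1 and 2.

We apply (7) to $s_j\lambda$ for $j=1,2$, with $L=9n\ge\|X\|^2$. Put $Y=a\sqrt{|S|}$, and suppose that $n\varepsilon_1$ and $n\varepsilon_2$ are both at most $\delta a^2Y^2$.

For neuron 2, the entries of $t_S$ are positive and $\|t_S\|\ge Y/2$. Inequality (7) gives
$$0\le2\|\lambda_S\|\|t_S\|-\|t_S\|^2+2n\varepsilon_2.$$
Hence $\|\lambda_S\|\ge Y/4-2\delta Y\ge Y/5$.

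For neuron 1, we have $\|t_S\|\le2\delta a^2Y\le10\delta a^2\|\lambda_S\|\le\|\lambda_S\|/2$. Thus $\|q\|^2\ge d\|\lambda_S\|^2/16$, and (7) gives
$$\frac{a^2\|\lambda_S\|^2}{288}\le3\|t_S\|\|\lambda_S\|+2n\varepsilon_1\le80\delta a^2\|\lambda_S\|^2.$$
This is impossible for small $\delta$. Therefore $\max(\varepsilon_1,\varepsilon_2)\ge\delta a^4|S|/n\ge c\,a^8$. ∎

### B. Proof of Theorem 1

It suffices to treat an arbitrary sequence $n(d)\ge d$. Passing to a subsequence, assume that $n/d^2\to\alpha\in[0,\infty]$. Theorem 2 covers $\alpha=0$. So assume that $\alpha>0$. Then $n/d\to\infty$ and $\rho^2=O(d/n)\to0$.

**Mixed signs.** Suppose that $\lambda$ is a certificate and $s_j=-s_l$. The continuous piecewise linear function $F(u)=\lambda^T(Xu)_+$ has gradients $X^TD\lambda$. By (E3), their norms are at most $\|A_D\|^{1/2}\|P_D\lambda\|\le(1+o(1))n/2$. Since $F(\tilde w_j)=s_jn/2$, we obtain $2\le\|w_j-w_l\|+o(1)$. This contradicts linear independence.

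From now on we assume, by symmetry, that all $r_j$ are positive.

**Counting conflicts.** For fixed $a,b>0$, let $N(a,b)$ count the samples $i$ for which some $j\ne l$ satisfy
$$0<z_{il}\le a\rho,\qquad|z_{ij}|\le\frac{b\,d}{2n}z_{il}.$$
This planar region has area $a^2b\rho^2d/(2n)$. The joint density of $(z_{ij},z_{il})$ at the origin is $1/(2\pi\sin\theta_{jl})$.

The regions for $(j,l)$ and $(l,j)$ are disjoint. Any other overlap forces a third coordinate to be $O(\rho)$, so it has relative probability $O(\rho)$. Therefore $N(a,b)$ is binomial with mean $(1+o(1))a^2b\,\kappa d^4/n^2$, and
$$\mathbb P\big(N(a,b)=0\big)\to\exp(-a^2b\,\kappa/\alpha^2).\tag{13}$$

Fix $\eta\in(0,1/2)$.

**A conflict prevents recovery.** Suppose that $N(1-\eta,1-\eta)>0$, and take the first such triple $(i,j,l)$. By Proposition 1(a), w.h.p. $\{i\}$ is a flip set for both $j$ and $l$. Since $i$ is determined by the parallel components, $\|x_i\|^2\ge(1-o(1))d$.

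Let $\lambda$ be a certificate. Inequality (6) for neuron $l$ gives $\lambda_i\ge t_{il}/2$. In particular, $t_{ij}=o(\lambda_i)$. For neuron $j$, take $L=(1+o(1))n/2$ by (E3). Then (6) gives
$$(1-o(1))\frac{2d}n(\lambda_i-t_{ij})^2\le|t_{ij}|(2\lambda_i-t_{ij}).$$
Hence $\lambda_i\le(1+o(1))(n/d)|z_{ij}|\le(1-\eta+o(1))z_{il}/2$, a contradiction. Letting $\eta\to0$ in (13) proves the upper bound on the recovery probability.

**Without conflicts, recovery holds.** We work on the event
$$N\Big(1+\eta,\ \frac{1+\eta}{1-\eta}\Big)=0\tag{14}$$
and on the event (E4) with $K=k/\eta$. We choose a small constant $\tau$, and then a small constant $p_0$.

*Step 1: the dual vector.* Let $b_i$ be the largest of the numbers $z_{ij}$ that lie in $(0,(1+\eta)\rho]$, with $b_i=0$ if there is none. For large $d$, $b_i>0$ implies $m_i<\tau$. Prescribe
$$\lambda_i=m_i^{2/3}+\frac{1+\eta}2\,b_i\qquad(m_i<\tau).$$
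Complete $\lambda$ by Lemma 5, with targets $\zeta_j=(2/n)A_{D_j}\tilde w_j$. Then (5) holds, and (12) handles the distant patterns.

It remains to treat a pattern $D$ whose flip set $S=S_j(D)$ has $0<p=|S|/n\le p_0$ for some $j$. By (6), we must show that
$$q^TA_D^{-1}q<\Gamma.\tag{15}$$

*Step 2: a weighted covariance bound.* Let $B$ be the diagonal matrix with entries
$$B_i=\mathbb I(m_i<\tau)\frac{\lambda_i}{m_i}=\mathbb I(m_i<\tau)\,m_i^{-1/3}+R_i,\qquad R_i=\frac{(1+\eta)b_i}{2m_i}.$$
It depends only on the parallel components. We claim that, outside an event of probability $\eta+o(1)$,
$$\|X^TBX\|\le(1-\eta/2)\,n.\tag{16}$$

If $R_i>1$, then $b_i$ and $m_i$ come from different neurons. Hence (14) gives $R_i\le(1-\eta)n/d$ for all $i$. By (E4), $m_i^{-1/3}\le(Kn)^{1/3}=o(n/d)$. Therefore $\|B\|\le(1-\eta+o(1))n/d$.

For $u\ge1$, the event $R_i>u$ forces $|z_{il}|\le2\rho$ and $|z_{ij}|\le2\rho/u$ for some $j\ne l$. This event has measure at most $C\rho^2/u$, also after weighting by $1+\|x_i^\parallel\|^2$. The event $R_i>0$ has weighted measure at most $C\rho$. Integrating,
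$$\mathbb E\Big[(1+\|x_i^\parallel\|^2)\big(\mathbb I(m_i<\tau)m_i^{-1/3}+\min(R_i,n/d)\big)\Big]\le C\Big(\tau^{2/3}+\rho+\rho^2\log\frac nd\Big).$$
The right side is $C\tau^{2/3}+o(1)$. For small $\tau$, Markov's inequality gives
$$\sum_iB_i(1+\|x_i^\parallel\|^2)\le\eta^2n/100$$
outside an event of probability $\eta$.

Now condition on the parallel components. The Chevet–Gordon inequality [17, Prop. 10.1] gives $\mathbb E\|B^{1/2}X^\perp\|\le\sqrt{d\|B\|}+\sqrt{\operatorname{tr}B}$. By Gaussian concentration, the deviation above the mean is w.h.p. at most $d^{1/4}\|B\|^{1/2}$. Bounding the parallel part by its Frobenius norm, we find
$$\frac{\|B^{1/2}X\|}{\sqrt n}\le\sqrt{1-\eta}+\frac\eta{10}+\frac\eta{10}+o(1).$$
Squaring proves (16).

*Step 3: the left side of (15).* Write $t_i=t_{ij}$, and define positive weights
$$\omega_i=|t_i|\max\big(2\lambda_i-t_i,\ \eta|t_i|/2\big),\qquad\Omega=\sum_{i\in S}\omega_i.$$
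They satisfy
$$\frac{(\lambda_i-t_i)^2}{\omega_i}\le\frac{\lambda_i}{2|t_i|}+\frac2\eta.\tag{17}$$
To check this, put $u=2\lambda_i-t_i$. If $u\ge\eta|t_i|/2$, the left side is at most $u/(4|t_i|)+1/2+|t_i|/(4u)$, which gives (17). Otherwise $0<\lambda_i<t_i$, and the left side is at most $2/\eta$.

We also have $\lambda_i/|t_i|\le(1+o(1))(B_i+3/\tau)$. The Cauchy–Schwarz inequality with weights $\omega_i$, together with (E3) and (17), gives
$$q^TA_D^{-1}q\le(1+o(1))\frac\Omega n\Big[\|X^TBX\|+\Big(\frac3\tau+\frac4\eta\Big)\|X_S\|^2\Big].$$
By (16) and (E1), for small $p_0$ this yields
$$q^TA_D^{-1}q\le(1-\eta/4)\,\Omega.\tag{18}$$

*Step 4: the right side of (15).* We show that
$$\Gamma\ge(1-\eta/10)\,\Omega.\tag{19}$$

First suppose that $p^{0.9}<d\log n/n$. Since $p\ge1/n$, this forces $n\le d^{20}$ for large $d$. Since $n\ge cd^2$, it also gives
$$|S|\le d\log n\,(d\log n/n)^{1/9}\le d^{0.9}.$$
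By Proposition 1(b), every $i\in S$ has $|z_{ij}|\le(1+\eta)\rho$. If $z_{ij}>0$, then $b_i\ge z_{ij}$, so $2\lambda_i-t_i\ge\eta t_i/2$. If $z_{ij}<0$, then $2\lambda_i-t_i\ge|t_i|$. Hence $\Gamma=\Omega$.

Now suppose that $p^{0.9}\ge d\log n/n$. Let the unit vector $h$ generate $D$. On $S$ we have $|z_{ij}|\le|x_i^T(h-w_j)|$. Estimates (E2) and (E1) give $\|h-w_j\|\le Cp^{0.9}$ and $\|X_S\|^2\le Cnp^{0.9}$. Therefore
$$\Omega-\Gamma\le2\sum_{i\in S}t_i^2\le Cnp^{2.7}.$$
On the other hand, $\lambda_i\ge\min(m_i,1)^{2/3}/2$ for every $i$. So (E4) gives
$$\Omega\ge\sum_{i\in S}\big(2\lambda_i|t_i|-t_i^2\big)\ge cK^{-2}np^{8/3}-Cnp^{2.7}.$$
Since $8/3<2.7$, inequality (19) holds when $p_0$ is small.

Inequalities (18) and (19) prove (15), so $\lambda$ is a strict certificate. By (13), the lower limit of the recovery probability is at least
$$\exp\Big(-\frac{(1+\eta)^3\kappa}{(1-\eta)\alpha^2}\Big)-2\eta.$$
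Letting $\eta\to0$ completes the proof. ∎

### C. Proof of Theorem 3

By Theorem 2 and passage to a subsequence, we may assume that $n/d\to\infty$. The least-norm solution of (5) has the form $\lambda_i=\Phi(x_i)^T\beta$, where
$$\frac2n\sum_i\Phi(x_i)\Phi(x_i)^T\beta=(s_jw_j)_j+o(1).$$

The vectors $\Phi(x_i)$ are sub-Gaussian. So their empirical second moment differs from $\Sigma=\mathbb E\Phi\Phi^T$ by $o(1)$ in operator norm [14]. Lemma 4 gives $\Sigma\succeq cI$, and $\Sigma$ preserves $V^k$. Hence $\beta=\beta^*+o(1)$ for a fixed nonzero $\beta^*\in V^k$.

Consider the piecewise linear function $g^*(x)=\Phi(x)^T\beta^*$ on $V$. Suppose that its one-sided limits vanished almost everywhere on every planted hyperplane. Its jumps would then vanish, which forces $\beta_j^*=c_jw_j$ and $g^*=\sum_jc_j(w_j^Tx)_+$. Vanishing on the $j$-th hyperplane then forces $c_l=0$ for all $l\ne j$. As $k\ge2$, this gives $\beta^*=0$, a contradiction.

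Thus $|g^*|\ge c_2>0$ on some open half-ball whose flat face lies in a planted hyperplane, say the $j$-th. Let $S$ be the set of samples whose parallel component lies in this half-ball and satisfies $|z_{ij}|\le\delta d/n$. W.h.p. $c\delta d\le|S|\le C\delta d$ and $\|X_S\|^2\le Cd$. Hence
$$\|\lambda_S\|\ge c_2\sqrt{|S|}-\sqrt k\,\|X_S\|\,\|\beta-\beta^*\|=(c_2-o(1))\sqrt{|S|}.$$

For small $\delta$, Proposition 1(a) shows that $S$ is a flip set for neuron $j$. If $\lambda$ were a certificate, then (6) applied to $s_j\lambda$ with $L=9n$ would give
$$\frac d{36n}\|s_j\lambda_S-t_S\|^2\le\|t_S\|\big(2\|s_j\lambda_S-t_S\|+\|t_S\|\big).$$
This implies $\|\lambda_S\|\le C(n/d)\|t_S\|\le C'\delta\sqrt{|S|}$, with $C'$ absolute. For small $\delta$ the two bounds contradict each other. ∎

### D. Proof of Theorem 4

By symmetry, assume that all $r_j>0$. Work on (E4) with an arbitrarily large fixed $K$. In Lemma 5, prescribe $\lambda_i=m_i$ when $m_i<\tau$. Then $0<\lambda_i\le(3/\tau)m_i$ for all $i$, and (12) holds. We take $p_0\le1/4$ small.

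**Part 1.** Use the targets $\zeta_j=w_j$. By complementary slackness, it suffices to show that $\|\zeta(D)\|<1$ for every unplanted $D$. Distant patterns are covered by (12). If $S=S_j(D)$ has $0<|S|\le p_0n$, then $\zeta(D)=w_j+(2/n)\sum_{i\in S}\sigma_i\lambda_ix_i$. Therefore
$$\|\zeta(D)\|^2-1\le\frac4n\Big(\frac{3\|X_S\|^2}{\tau n}-1\Big)\sum_{i\in S}\lambda_i|z_{ij}|,$$
which is negative by (E1).

**Part 2.** Use the targets $\zeta_j=(2/n)A_{D_j}\tilde w_j$, so that (5) holds. Let $v\in K_D$, scaled so that $a=DXv$ has $\|a\|^2=n/2$. Since $a\ge0$ and $\lambda>0$, the dual constraints for the variables $v'_D$ are strict. It remains to show that $\lambda^Ta<n/2$ unless $(D,v)=(D_j,\tilde w_j)$ for some $j$.

For distant $D$, this follows from (12). Otherwise choose $j$ so that $S=S_j(D)$ has $|S|\le p_0n$, and put $u=v-\tilde w_j$. On $S$, both $|x_i^Tv|$ and $|t_{ij}|$ are at most $|x_i^Tu|$. Thus
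$$\begin{aligned}2\lambda^Ta-n&=-u^TA_{D_j}u+\sum_{i\in S}\sigma_i\big(2\lambda_ix_i^Tv-(x_i^Tv)^2\big)\\&\le-u^TA_{D_j}u+(8/\tau+1)\|X_Su\|^2.\end{aligned}$$
By (E1) and (E3), this is negative unless $u=0$. In that case $D=D_j$, because no entry of $z_j$ vanishes.

**Part 3.** Use the dual vector of Part 2. W.h.p. all $e^{o(d)}$ sampled directions make an angle of at least $\pi/3$ with every $w_j$. By (E2) their patterns are distant. So (12) makes $\lambda$ a strict certificate for the restricted program. ∎

## References

[1] Y. Wang, Y. Hua, E. J. Candès and M. Pilanci, "Overparameterized ReLU neural networks learn the simplest model: Neural isometry and phase transitions," arXiv:2209.15265.

[2] M. Pilanci and T. Ergen, "Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks," ICML, 2020.

[3] T. Ergen, A. Sahiner, B. Ozturkler, J. Pauly, M. Mardani and M. Pilanci, "Demystifying batch normalization in ReLU networks: Equivalent convex optimization models and implicit regularization," ICLR, 2022.

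[4] J. Fiat, E. Malach and S. Shalev-Shwartz, "Decoupling gating from linearity," arXiv preprint, 2019.

[5] A. Mishkin, A. Sahiner and M. Pilanci, "Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions," ICML, 2022.

[6] S. Kim and M. Pilanci, "Convex relaxations of ReLU neural networks approximate global optima in polynomial time," ICML, 2024.

[7] S. Akiyama and T. Suzuki, "On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting," ICML, 2021.

[8] M. Zhou and R. Ge, "How does gradient descent learn features: A local analysis for regularized two-layer neural networks," arXiv:2406.01766.

[9] L. Del Grande, C. Brune and M. Carioni, "A dual certificate approach to sparsity in infinite-width shallow neural networks," arXiv:2603.17785.

[10] Z. Kabluchko, "Face numbers of high-dimensional Poisson zero cells," arXiv:2110.08201.

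[11] E. Lybrand, A. Ma and R. Saab, "On the number of faces and radii of cells induced by Gaussian spherical tessellations," arXiv:2108.13523.

[12] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, 2014.

[13] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, 2005.

[16] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*. Wiley, 1986.

[17] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.
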